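# A Semi-dual Perspective on Free Optimal Transport: Brenier's Theorem for Convex Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Free probability has its own quadratic optimal transport (OT) problem, in which random vectors are replaced by tuples of non-commuting operators. Its central examples are free Gibbs laws, which describe large multi-matrix models. In several variables, the general existence results for optimal maps between such laws cover only small perturbations of the quadratic potential. We remove the smallness assumption. Any two free Gibbs laws with convex polynomial potentials have a unique optimal coupling, and each of the coupled tuples is a function of the other. Strict convexity is not required, and all such laws generate the free group von Neumann algebra. For strongly convex potentials, the optimal map is bi-Lipschitz and is the limit of the Brenier maps between the matrix models. The proof rests on a duality-gap inequality from the statistical analysis of neural OT solvers, which holds unchanged in every tracial von Neumann algebra.

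## 1 Introduction

Brenier (1991) proved that the quadratic OT problem between two densities is solved by a unique map, the gradient of a convex function. Biane & Voiculescu (2001) posed the transport problem for non-commuting random variables. There a transport map carries additional information, since an invertible one identifies the von Neumann algebras generated by the two laws. Guionnet & Shlyakhtenko (2014) constructed a free analogue of Brenier's map for Gibbs laws close to the semicircular law.

Their construction is a fixed-point argument that needs a small parameter. Later works reach strongly convex potentials of arbitrary size, but by flows that do not produce the optimal map (Dabrowski et al., 2021; Jekel, 2022). This leaves open whether the *optimal* coupling of two convex free Gibbs laws is given by a map, and whether it is the limit of OT between random matrices.

We approach these questions through the analysis of minimax OT solvers by Tarasov et al. (2025). They bound the squared error of a candidate map by $1/\beta$ times a duality gap, provided that the candidate potential is $\beta$-strongly convex. The argument needs no density, no dimension and no regularity of the true solution. We turn it into an existence proof: candidates whose gap is $o(\beta)$ have gradients that converge to an optimal map. Their Appendix B identifies the obstacle, namely that imposing strong convexity generally costs a gap of order $\beta$. For convex free Gibbs laws, we show that it costs only $O(\beta^3)$.

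**Contributions.** *First*, we state the duality-gap bound for non-commutative couplings (Theorem 4.1). *Second*, we construct candidates with arbitrarily small gap when the Gibbs potentials are smooth and strongly convex (Theorem 4.3). *Third*, we show that making a convex potential $t$-strongly convex moves its law by only $O(t)$ (Theorem 4.4). Together these give the free Brenier theorem (Theorem 4.5, Corollary 4.6). For strongly convex potentials, they also give a free version of Caffarelli's contraction theorem and the convergence of the matrix Brenier maps (Theorem 4.7).

**Notations.** A *tracial algebra* $(M,\tau)$ is a von Neumann algebra with separable predual and a faithful normal tracial state. Embeddings preserve the trace. Fix $m\ge1$, and let $H_M=L^2(M,\tau)_{sa}^m$, with inner product $\langle x,y\rangle=\sum_j\tau(x_jy_j)$ and norm $\|\cdot\|$. We write $\|x\|_\infty=\max_j\|x_j\|_{op}$ and $B_R=\{\|x\|_\infty\le R\}$. Clipping each $x_j$ to $[-R,R]$ gives the metric projection $\pi_R$ onto $B_R$. The algebra generated by $X$ is $W^*(X)$.

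For $n\times n$ matrices with the normalized trace $\mathrm{tr}$, we write $H_n$; its dimension is $mn^2$. The GUE tuple $G_n$ has density proportional to $e^{-n^2\|x\|^2/2}$. The letter $S$ denotes a standard semicircular $m$-tuple, free from the algebra under discussion. The classical Wasserstein distance on $H_n$ is $\mathbb W_2$.

## 2 Background and object of study

**Free OT problem.** Two tuples have the same *law* if a trace-preserving isomorphism of the algebras they generate carries one to the other. A *coupling* of $X$ and $Y$ is a pair of copies in a common tracial algebra. Set
$$d(X,Y)=\inf_{\text{couplings}}\|X-Y\|,\qquad \mathcal L^*=\sup_{\text{couplings}}\langle X,Y\rangle .$$
Couplings can be glued along a common marginal by an amalgamated free product, so $d$ satisfies the triangle inequality. For bounded tuples the extrema are attained, and $d$ is a metric on laws (Biane & Voiculescu, 2001).

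**Free Gibbs laws.** We identify a self-adjoint non-commutative polynomial $V$ with the function $x\mapsto\tau(V(x))$. Its gradient $\nabla V=(\mathscr D_jV)_j$ is the cyclic gradient. Let $\partial_j$ be the free difference quotient. A bounded $X$ is a *Gibbs tuple* for $V$ if it solves the Schwinger–Dyson equations
$$\tau\big(\mathscr D_jV(X)\,p(X)\big)=(\tau\otimes\tau)\big(\partial_jp(X)\big)\quad\text{for all polynomials }p\text{ and all }j.\tag{1}$$
We call $X$ a **convex Gibbs tuple** if, in addition, there is $R'>\|X\|_\infty$ such that $V$ is convex on $B_{R'}$ in every tracial algebra. The semicircular tuple is the case $V=\frac12\sum_jx_j^2$.

**Potentials.** A *potential* is a family of $C^1$ functions $f:H_M\to\mathbb R$, one for each $M$, such that $f\circ\iota=f$ and $\nabla f\circ\iota=\iota\circ\nabla f$ for every embedding $\iota$. In particular,
$$\nabla f(X)\in H_{W^*(X)}.\tag{2}$$
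A function has *curvature in* $[a,b]$ if $f-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-f$ are convex. If $a>0$, the conjugate $\overline f(x)=\max_y\{\langle x,y\rangle-f(y)\}$ has curvature in $[1/b,1/a]$. It is again a potential, because $\nabla\overline f=(\nabla f)^{-1}$.

A *trace polynomial* is a linear combination of terms $\tau(p_1)\cdots\tau(p_k)\,p_0$. A potential is **regular** if its gradient is Lipschitz and, on each $B_R$, is a uniform $\|\cdot\|$-limit of trace polynomials. Both requirements are uniform in $M$.

**Semi-dual functional.** For a strongly convex potential $\varphi$, define the *duality gap*
$$\mathcal E(\varphi)=\overline\varphi(X)+\varphi(Y)-\mathcal L^*\ge0 .$$
It depends only on the separate laws of $X$ and $Y$.

**Matrix models.** Let $\mu_n^V$ be the probability measure on $H_n$ with density proportional to $e^{-n^2V}$. For random matrices $X_n$ and a bounded tuple $X$, we write $X_n\Rightarrow X$ if:

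- $\mathrm{tr}\,p(X_n)\to\tau(p(X))$ in probability for every polynomial $p$;
- for some $R$ and every $k$, $\ \mathbb E\big[(1+\|X_n\|_\infty)^k\,\mathbf 1\{X_n\notin B_R\}\big]\to0$.

**Object of study.** We ask whether the optimal coupling of convex Gibbs tuples is unique and satisfies $Y\in W^*(X)^m$. Applying Brenier's theorem for each $n$ does not answer this, for two reasons. A limit of functions of $X_n$ need not belong to $W^*(X)$. Also, $d$ allows couplings that cannot be approximated by matrices, and for some laws these are strictly cheaper (Gangbo et al., 2022).

## 3 Related Works

**Free optimal maps.** The closest result is that of Guionnet & Shlyakhtenko (2014). For small analytic perturbations of the quadratic potential, they construct an analytic monotone map and relate it to the matrix Brenier maps. Jekel et al. (2022) show that such maps are optimal for $d$. Gangbo et al. (2022) prove a general duality theorem. They deduce that interior points of a displacement interpolation generate $W^*(X,Y)$, which does not cover the endpoints. To our knowledge, no non-perturbative Brenier theorem for convex free Gibbs laws was previously available when $m\ge2$.

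**Non-optimal free transport.** Dabrowski et al. (2021) obtain isomorphisms with free group algebras under a strengthened form of strict convexity. Jekel (2022) does so for potentials with curvature in $[c,K]$, where $c>0$. Corollary 4.6 needs no positive lower bound on curvature. We borrow two tools from Jekel (2020): asymptotic approximation by trace polynomials, and the splitting of the viscous Hamilton–Jacobi flow into heat and Hopf–Lax steps.

**Classical semi-dual and entropic OT.** The duality-gap bound of Tarasov et al. (2025) builds on Makkuva et al. (2020). Our upper bound (4) on the gap follows Balakrishnan & Manole (2025). The curvature bounds for Sinkhorn's iteration come from the entropic proofs of Caffarelli's (2000) theorem (Fathi et al., 2020; Chewi & Pooladian, 2023). Its $1/k$ rate goes back to Léger (2021).

## 4 Theoretical Results

We first reduce the problem to a bound on the gap (§4.1). We then control the two sources of that gap (§4.2) and combine the estimates (§4.3). All proofs are in Appendix A.

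### 4.1 Error decomposition

The *deficit* of a coupling $(X,Y)$ is $\Delta=\mathcal L^*-\langle X,Y\rangle$. It vanishes exactly for optimal couplings.

**Theorem 4.1** (Error decomposition). *Let $X,Y$ be bounded tuples, and let $\varphi$ be a potential with curvature in $[\beta,L]$, where $\beta>0$. Every coupling satisfies*
$$\|Y-\nabla\overline\varphi(X)\|^2\le\frac2\beta\big(\mathcal E(\varphi)+\Delta\big),\qquad\|X-\nabla\varphi(Y)\|^2\le2L\big(\mathcal E(\varphi)+\Delta\big).\tag{3}$$
*Moreover, for every tuple $Y'$,*
$$\mathcal E(\varphi)\le\frac1\beta\,d\big(X,\nabla\varphi(Y')\big)^2+L\,d(Y,Y')^2.\tag{4}$$

This addresses both difficulties from §2. The candidate $\nabla\overline\varphi(X)$ is a function of $X$ by (2), and (3) applies to couplings in every tracial algebra.

### 4.2 Bounds on the Approximation and Regularization Errors

We need a notion of equilibrium that also makes sense for non-polynomial potentials. Call a bounded $X$ *stationary for* $V$ if
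$$d\big(X,\;X-h\nabla V(X)+\sqrt{2h}\,S\big)=o(h)\qquad(h\downarrow0).\tag{5}$$

**Proposition 4.2** (Limit of the matrix model). *Let $V$ be a regular potential with curvature in $[c,K]$, where $c>0$. Up to law, there is exactly one tuple $X^V$ that is stationary for $V$. If $X_n\sim\mu_n^V$, then $X_n\Rightarrow X^V$.*

The next theorem supplies candidates whose curvature does not deteriorate as their accuracy improves.

**Theorem 4.3** (Approximation error). *Let $V,U$ be regular potentials with curvature in $[c_V,K_V]$ and $[c_U,K_U]$, where $c_V,c_U>0$. Put*
$$\beta_0=\sqrt{c_U/K_V},\qquad L_0=\sqrt{K_U/c_V}.$$
*Let $X_n\sim\mu_n^V$ and $Y_n\sim\mu_n^U$. For every $\eta\in(0,\beta_0)$, there is a regular potential $\varphi$ with curvature in $[\beta_0-\eta,L_0]$ such that*
$$d\big(\nabla\varphi(X^U),X^V\big)\le\limsup_{n\to\infty}\mathbb W_2\big(\nabla\varphi(Y_n),X_n\big)\le\eta.\tag{6}$$

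To apply this to a convex Gibbs tuple, we must first regularize its potential. Adding curvature $t$ gives $\beta_0\asymp\sqrt t$, so the law has to move by $o(\sqrt t)$. The usual estimate from strong convexity gives only $O(1)$. Non-commutativity gives much more.

**Theorem 4.4** (Regularization error). *Let $X$ be a convex Gibbs tuple. There are constants $K,C$ and, for each $t\in(0,1]$, a regular potential $V_t$ with curvature in $[t,K]$ such that*
$$d(X,X^{V_t})\le Ct .$$

### 4.3 The Free Brenier Theorem

**Theorem 4.5** (Main result). *Let $X$ and $Y$ be convex Gibbs $m$-tuples. Their optimal coupling is unique up to joint law, and it satisfies*
$$W^*(X)=W^*(Y).$$
*In this coupling $Y=T(X)$, where $T(X)\in W^*(X)^m$ is a $\|\cdot\|$-limit of gradients of regular convex potentials evaluated at $X$. There is a constant $C$ such that every coupling with deficit $\Delta$ satisfies*
$$\|Y-T(X)\|^2\le C\Delta^{2/3}.\tag{7}$$

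Taking $Y$ semicircular gives the following consequence.

**Corollary 4.6** (Generated algebra). *Every convex Gibbs $m$-tuple generates the free group von Neumann algebra $L(\mathbb F_m)$.*

Under strong convexity, we can also identify $T$ with the limit of the classical maps.

**Theorem 4.7** (Regularity and convergence of Brenier maps). *In the setting of Theorem 4.3, let $X=X^V$ and $Y=X^U$.*

1. *There is a potential $\varphi^*$ with curvature in $[\beta_0,L_0]$ such that the unique optimal coupling is $Y=T(X)$, where $T=\nabla\overline{\varphi^*}$.*
2. *Let $T_n$ be the Brenier map from $\mu_n^V$ to $\mu_n^U$. For every self-adjoint polynomial tuple $p$,*
$$\mathbb E\|T_n(X_n)-p(X_n)\|^2\to\|T(X)-p(X)\|^2 .$$
*In particular, $\mathbb W_2(\mu_n^V,\mu_n^U)\to d(X,Y)$.*

*Either potential may instead be a polynomial that is $c_V$-strongly convex (respectively, $c_U$-strongly convex) on the bounded tuples of every tracial algebra. Its matrix model then converges to a Gibbs tuple, and both conclusions hold with some finite $K_V$ (respectively, $K_U$).*

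## 5 Illustrations

**Large coupling constants.** Let $U=\frac12\sum_jx_j^2+\lambda\sum_k\ell_k(x)^4$, with finitely many real linear forms $\ell_k$. Each quartic term is the fourth power of an $L^4$ norm, so $U$ is $1$-strongly convex for every $\lambda\ge0$. By Theorem 4.7, the optimal map from the semicircular law exists and is a contraction, however large $\lambda$ is.

**Degenerate potentials.** Let $V=q^r$, where $q=\sum_jx_j^2$ and $r\ge2$. This is a power of the $L^{2r}$ norm of the column $(x_j)_j$. It is therefore convex, although its Hessian vanishes at $0$.

To see that a Gibbs tuple exists, take the limit of the matrix model for $V+tq/2$, with $t>0$. Its law is even. Put $M_k=\tau(q^k)$, and sum (1) over $j$ with $p=x_jq^k$. Dropping nonnegative terms on the left gives
$$rM_{k+r}\le m\sum_{i=0}^kM_iM_{k-i}.$$
Since $M_{k+1}\le M_k+M_{k+r}$, the Catalan recursion yields $M_k\le(4m+4)^k$, uniformly in $t$. Any limit point as $t\to0$ is thus a bounded solution of (1) for $V$. Theorem 4.5 and Corollary 4.6 apply to it.

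## 6 Discussion

A bound designed to certify learned transport maps also proves that transport maps exist. Matrices are used only to construct candidates with a small gap. The gap then controls all couplings, whether or not they have matrix approximations.

*Limitations.* We obtain $T(X)$ in the von Neumann algebra of $X$. We do not prove that it is analytic or belongs to the $C^*$-algebra, as it does in the perturbative case. Our notion of monotonicity is expressed by convex potentials, whereas Guionnet & Shlyakhtenko use polynomial approximants with positive Hessian. Convexity is assumed in all tracial algebras. Convergence of the matrix Brenier maps is proved only under strong convexity.

## A Proofs

We use four standard facts.

**(F1)** (Bakry et al., 2014.) Let $\mu\propto e^{-g}$ on a Euclidean space, with $g$ $\kappa$-strongly convex. A $1$-Lipschitz function deviates from its mean by more than $s$ with probability at most $2e^{-\kappa s^2/2}$. Also,
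$$\frac\kappa2\mathbb W_2^2(\nu,\mu)\le\mathrm{KL}(\nu\|\mu)\le\frac1{2\kappa}\int\Big\|\nabla\log\frac{d\nu}{d\mu}\Big\|^2d\nu .$$

**(F2)** (Voiculescu's asymptotic freeness; see Anderson et al., 2010.) We have $G_n\Rightarrow S$, with $R=3$. If $X_n\Rightarrow X$ and $G_n$ is independent of $X_n$, then $(X_n,G_n)\Rightarrow(X,S)$.

**(F3)** (Wick expansion; see Jekel, 2020.) Let $E_M$ denote the conditional expectation onto $M$. For each trace polynomial $p$ and $h>0$, there is a trace polynomial $p'$ with $E_M\,p(x+\sqrt hS)=p'(x)$ for all $M$ and all bounded $x\in H_M$. Moreover, $\|\mathbb E\,p(x+\sqrt hG_n)-p'(x)\|\to0$ uniformly on $B_R\subset H_n$.

**(F4)** (Free Itô formula; Biane & Speicher, 1998.) Let $S_t$ be a free Brownian motion, free from $X$. If $V$ is a polynomial and $X_t=X-\int_0^t\nabla V(X_s)ds+\sqrt2S_t$ is bounded, then
$$\frac d{dt}\tau(p(X_t))=\sum_j\big[(\tau\otimes\tau)(\partial_j\mathscr D_jp)-\tau(\mathscr D_jp\,\mathscr D_jV)\big](X_t).$$

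### A.1 Proof of Theorem 4.1

Let $\Gamma(x,y)=\overline\varphi(x)+\varphi(y)-\langle x,y\rangle$. Every coupling has $\Gamma(X,Y)=\mathcal E(\varphi)+\Delta$. The function $\Gamma(X,\cdot)$ is $\beta$-strongly convex, with minimum $0$ at $\nabla\overline\varphi(X)$. The function $\Gamma(\cdot,Y)$ is $1/L$-strongly convex, with minimum $0$ at $\nabla\varphi(Y)$. This proves (3).

For (4), put $X'=\nabla\varphi(Y')$. Glue copies of $X$ and $Y$ to $(X',Y')$ so that $u=X-X'$ and $v=Y-Y'$ nearly realize the two distances. Expanding $\overline\varphi$ at $X'$ and $\varphi$ at $Y'$ gives
$$\mathcal E(\varphi)\le\Gamma(X,Y)\le\frac{\|u\|^2}{2\beta}+\frac L2\|v\|^2-\langle u,v\rangle\le\frac{\|u\|^2}\beta+L\|v\|^2.\qquad\blacksquare$$

Taking expectations in this proof gives the same inequalities for probability measures on $H_n$, with $\mathbb W_2$ in place of $d$.

### A.2 Passing from matrices to tracial algebras

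Let $F$ be a family of maps that commutes with embeddings, and let $F_n$ be maps on tuples of $n\times n$ matrices. Write $F_n\rightsquigarrow F$ if all these maps share a Lipschitz constant and the following holds. For every $R,\eta>0$, there is a self-adjoint trace polynomial tuple $p$ with
$$\sup_M\sup_{B_R}\|F-p\|\le\eta,\qquad\limsup_n\sup_{B_R}\|F_n-p\|\le\eta .$$

For $h>0$, define
$$\mathsf Q_hf(x)=\min_z\Big\{f(z)+\frac{\|x-z\|^2}{2h}\Big\}.$$
For a potential, put $\mathsf P_hf(x)=f(x+\sqrt hS)$. For a function on $H_n$, put $\mathsf P_hf_n(x)=\mathbb Ef_n(x+\sqrt hG_n)$.

**Lemma A.1.** *The relation $\rightsquigarrow$ is preserved by linear combinations and compositions. Suppose that a potential $f$ and functions $f_n$ have curvature in $[a,b]$, with $a\ge0$, and that $\nabla f_n\rightsquigarrow\nabla f$. Each of the following operations produces a potential and preserves the relation between gradients:*

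1. *conjugation, if $a>0$;*
2. *$\mathsf Q_h$, which gives curvature in $[0,b/(1+hb)]$;*
3. *$\mathsf P_h$, which gives curvature in $[a,b]$.*

*Proof.* Linear combinations are immediate. For a composition, approximate the inner map on $B_R$ by $p$. The image $p(B_R)$ lies in some $B_{R_1}$. Approximate the outer map on $B_{R_1}$ and use its Lipschitz bound.

For conjugation, $\nabla\overline f(x)$ is the fixed point of the $(1-a/b)$-contraction $y\mapsto y-(\nabla f(y)-x)/b$. The iterates from $0$ are compositions as above. They converge uniformly in $x\in B_R$ and in $M$. The iterates for $f_n$ converge uniformly in $n$ as well, since $\nabla f_n(0)$ is bounded.

The claim for $\mathsf Q_h$ follows from
$$\mathsf Q_hf(x)=\frac{\|x\|^2}{2h}-\overline{\Big(f+\frac{\|\cdot\|^2}{2h}\Big)}\Big(\frac xh\Big).$$

The operation $\mathsf P_h$ clearly preserves curvature. Its gradient is $E_M\nabla f(x+\sqrt hS)$. Approximate $\nabla f$ on $B_{R+3\sqrt h}$ and apply (F3). This proves the approximation property and shows that the gradient commutes with embeddings, first on bounded tuples and then everywhere by continuity. On the matrix side, the event $G_n\notin B_3$ contributes $o(1)$ by (F2). ∎

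**Lemma A.2.** *Let $X_n\Rightarrow X$, $Y_n\Rightarrow Y$ and $F_n\rightsquigarrow F$. Then*
$$d(F(Y),X)\le\liminf_n\mathbb W_2(F_n(Y_n),X_n).$$
*Also, $\mathbb E\|F_n(Y_n)-F(Y_n)\|^2\to0$, and $\mathbb E\|F_n(Y_n)-p(Y_n)\|^2\to\|F(Y)-p(Y)\|^2$ for every polynomial tuple $p$.*

*Proof.* Given $\eta$, approximation on a large ball and the tail condition provide a trace polynomial tuple $p_0$ with
$$\|F(Y)-p_0(Y)\|\le\eta,\qquad\limsup_n\mathbb E\|F_n(Y_n)-p_0(Y_n)\|^2\le\eta^2.$$
The second bound also holds with $F$ in place of $F_n$. Since $(Y_n,p_0(Y_n))\Rightarrow(Y,p_0(Y))$, the last two claims follow.

Now couple $p_0(Y_n)$ and $X_n$ optimally. Choose a subsequence that realizes the lower limit of the costs and along which all expected joint moments converge. The limit is a tracial state with exponentially bounded moments. Its GNS representation is a coupling of $p_0(Y)$ and $X$ with the limiting cost. Let $\eta\to0$. ∎

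### A.3 Proof of Proposition 4.2

The following comparison is also the main tool for Theorem 4.4.

**Lemma A.3.** *Let $X$ and $Y$ be stationary for $V$ and $U$, and optimally coupled in $M$. Put $\xi=\nabla V(X)$ and $\zeta=\nabla U(Y)$. Let $A\in M*W^*(S)$ be self-adjoint, and let $\delta=i[A,\cdot]$ act coordinatewise. Then*
$$\langle\xi-\zeta,X-Y\rangle+\sqrt2\,\langle S,\delta(Y-X)\rangle\le\tfrac12\langle\delta X,\delta Y\rangle.\tag{8}$$

*Proof.* Put $X_h=X-h\xi+\sqrt{2h}S$ and $Y_h=Y-h\zeta+\sqrt{2h}S$. By (5), $\|X_h\|^2=\|X\|^2+o(h)$, so $\langle\xi,X\rangle=m$. Likewise, $\langle\zeta,Y\rangle=m$.

The operator $\delta$ is bounded and antisymmetric. Its exponential $e^{\sqrt h\delta}$ is conjugation by a unitary, so it preserves laws. By (5) and gluing, some coupling of $X$ and $Y$ lies within $o(h)$ of $(X_h,e^{\sqrt h\delta}Y_h)$. Optimality therefore gives
$$\langle X_h,e^{\sqrt h\delta}Y_h\rangle\le\langle X,Y\rangle+o(h).$$
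Since $S\perp H_M$, the left side equals
$$\langle X,Y\rangle+\sqrt h\langle X,\delta Y\rangle+h\Big(2m-\langle\xi,Y\rangle-\langle X,\zeta\rangle+\sqrt2\langle S,\delta(Y-X)\rangle-\tfrac12\langle\delta X,\delta Y\rangle\Big)+O(h^{3/2}).$$
Using both $A$ and $-A$ shows that $\langle X,\delta Y\rangle=0$. The coefficient of $h$ must then be nonpositive, which is (8). ∎

*Proof of Proposition 4.2.* If $X$ and $Y$ are both stationary for $V$, then (8) with $A=0$ gives $c\,d(X,Y)^2\le0$. This proves uniqueness.

Integration by parts gives $\mathbb E\langle\nabla V(X_n),X_n\rangle=m$. By strong convexity, $\mathbb E\|X_n\|^2$ is bounded. By unitary invariance, $\mathbb EX_n$ is a bounded tuple of scalars.

For a unit vector $v\in\mathbb C^n$, the function $x\mapsto v^*x_jv$ is $\sqrt n$-Lipschitz. Apply (F1) with $\kappa=cn^2$ to each point of a $1/4$-net of the unit sphere, of size at most $9^{2n}$. This gives $R,c'>0$ such that
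$$\mathbb P(\|X_n\|_\infty>R+s)\le e^{-c'n(1+s^2)}\qquad(s\ge0).\tag{9}$$
For each polynomial $p$, the function $\mathrm{tr}\,p(\pi_Rx)$ is Lipschitz uniformly in $n$, so it concentrates by (F1). Hence every subsequence has a further subsequence along which $X_n\Rightarrow X$ for some $X$.

It remains to show that every such $X$ is stationary. Let $\mathcal B_t$ be a Brownian motion in $H_n$ with $\mathcal B_1\sim G_n$. The diffusion $dZ_t=-\nabla V(Z_t)dt+\sqrt2\,d\mathcal B_t$, started at $X_n$, has law $\mu_n^V$ at all times. For $t\le1$ we have $\mathbb E\|Z_t-Z_0\|^2\le Ct$, uniformly in $n$. Since $\nabla V$ is Lipschitz,
$$\mathbb W_2\big(X_n-h\nabla V(X_n)+\sqrt{2h}G_n,\;X_n\big)\le Ch^{3/2}.$$
Now (F2) and Lemma A.2 give (5). ∎

### A.4 Proof of Theorem 4.3

Put $N=n^2$. For a function $g$ on $H_n$, let
$$\Lambda g(x)=\frac1N\log\int e^{N(\langle x,y\rangle-g(y))}dy.$$
This integral has no meaning in a general tracial algebra, so we replace it by finitely many operations from Lemma A.1. If $g$ has curvature in $[\kappa,K]$ with $\kappa>0$, define
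$$\Lambda^{[l]}g(x)=\frac{\|x\|^2}{2\kappa}-\big[(\mathsf Q_h\mathsf P_h)^lf\big]\Big(\frac x\kappa\Big),\qquad f=g-\frac\kappa2\|\cdot\|^2,\quad h=\frac1{\kappa l}.$$

**Lemma A.4.** *For potentials and for functions on $H_n$, the function $\Lambda^{[l]}g$ has curvature in $[1/K,1/\kappa]$. On $H_n$,*
$$\operatorname{osc}(\Lambda^{[l]}g-\Lambda g)\le\frac{mK^2}{2\kappa^2l}.$$
*Consequently, $\Lambda g$ also has curvature in $[1/K,1/\kappa]$.*

*Proof.* The curvature of $f$ lies in $[0,K-\kappa]$. By Lemma A.1, that of $(\mathsf Q_h\mathsf P_h)^lf$ lies in $[0,\kappa(K-\kappa)/K]$. This gives the first claim.

Define $\mathsf H_tf(x)=-N^{-1}\log\mathbb Ee^{-Nf(x+\sqrt tG_n)}$. These operators form an order-preserving semigroup and commute with adding constants. Completing the square gives
$$\Lambda g(x)=\frac{\|x\|^2}{2\kappa}-\mathsf H_{1/\kappa}f(x/\kappa)+\text{const}.$$
By telescoping over $l$ steps, it suffices to prove that every $f$ with curvature in $[0,K]$ satisfies
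$$0\le\mathsf Q_h\mathsf P_hf-\mathsf H_hf\le mK^2h^2/2.\tag{10}$$

Fix $x$, and let $z$ attain the minimum in $\mathsf Q_h\mathsf P_hf(x)$. Put $w=(x-z)/h=\nabla\mathsf P_hf(z)$ and
$$r(u)=f(z+\sqrt hu)-\sqrt h\langle w,u\rangle.$$
Shifting the Gaussian variable by $\sqrt hw$ gives
$$(\mathsf Q_h\mathsf P_hf-\mathsf H_hf)(x)=\frac1N\log\mathbb Ee^{-N(r(G_n)-\mathbb Er(G_n))}=\sup_\nu\Big\{\int r\,d(\gamma-\nu)-\frac{\mathrm{KL}(\nu\|\gamma)}N\Big\},$$
where $\gamma$ is the law of $G_n$. The supremum is nonnegative.

For the upper bound we argue as Bobkov & Götze (1999) do. Convexity gives $\int r\,d(\gamma-\nu)\le\|\nabla r\|_{L^2(\gamma)}\mathbb W_2(\nu,\gamma)$. By (F1), the supremum is at most $\frac12\|\nabla r\|_{L^2(\gamma)}^2$. The map $\nabla r$ is $hK$-Lipschitz and has mean zero. Therefore $\|\nabla r\|^2_{L^2(\gamma)}\le h^2K^2\,\mathbb E\|G_n\|^2=mh^2K^2$, which proves (10). ∎

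*Proof of Theorem 4.3.* Write $\mu=\mu_n^V$ and $\nu=\mu_n^U$.

*Step 1: curvature of Sinkhorn's iterates.* Fix $\varepsilon\in(0,1]$. Define $a,b>0$ by
$$a^2/c_U+\varepsilon a=1/K_V,\qquad b^2/K_U+\varepsilon b=1/c_V.$$
Then $a\le b\le L_0$, and $a\to\beta_0$ as $\varepsilon\to0$. On $H_n$, start from $\varphi_0=\frac a2\|\cdot\|^2$ and iterate
$$\psi_k(x)=\frac\varepsilon N\log\int e^{N(\langle x,y\rangle-\varphi_k(y))/\varepsilon}d\nu(y),\qquad\varphi_{k+1}(y)=\frac\varepsilon N\log\int e^{N(\langle x,y\rangle-\psi_k(x))/\varepsilon}d\mu(x).$$
Up to additive constants,
$$\psi_k=\varepsilon\,\Lambda(\varphi_k/\varepsilon+U)(\cdot/\varepsilon),\qquad\varphi_{k+1}=\varepsilon\,\Lambda(\psi_k/\varepsilon+V)(\cdot/\varepsilon).\tag{11}$$
If $\varphi_k$ has curvature in $[a,b]$, Lemma A.4 places that of $\psi_k$ in $[(b+\varepsilon K_U)^{-1},(a+\varepsilon c_U)^{-1}]$. The definitions of $a$ and $b$ are equivalent to
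$$(a+\varepsilon c_U)^{-1}+\varepsilon K_V=1/a,\qquad(b+\varepsilon K_U)^{-1}+\varepsilon c_V=1/b.$$
So $\varphi_{k+1}$ again has curvature in $[a,b]$.

*Step 2: convergence, uniformly in $n$.* Let $\gamma_k$ have density $e^{N(\langle x,y\rangle-\psi_k(x)-\varphi_k(y))/\varepsilon}$ with respect to $\mu\otimes\nu$. Define $\gamma_k'$ in the same way, with $\varphi_{k+1}$ in place of $\varphi_k$. Denote their marginals by $(\mu,\nu_k)$ and $(\mu_k,\nu)$. Then
$$d\nu_k/d\nu=e^{N(\varphi_{k+1}-\varphi_k)/\varepsilon},\qquad d\mu_k/d\mu=e^{N(\psi_{k+1}-\psi_k)/\varepsilon}.$$
Hence $J_k=\int\psi_k\,d\mu+\int\varphi_k\,d\nu$ satisfies
$$J_k-J_{k+1}=\frac\varepsilon N\big(\mathrm{KL}(\nu\|\nu_k)+\mathrm{KL}(\mu\|\mu_k)\big).$$
Jensen's inequality gives $J_k\ge\langle\mathbb EX_n,\mathbb EY_n\rangle$, and we have $\psi_0\le\|\cdot\|^2/(2a)$. Thus $J_0-J_k\le C$, uniformly in $n,k,\varepsilon$. By data processing,
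$$\mathrm{KL}(\nu\|\nu_k)=\mathrm{KL}(\gamma_k'\|\gamma_k)\ge\mathrm{KL}(\mu_k\|\mu)=\mathrm{KL}(\gamma_k'\|\gamma_{k+1})\ge\mathrm{KL}(\nu\|\nu_{k+1}).$$
It follows that $\mathrm{KL}(\mu_k\|\mu)\le CN/(\varepsilon(k+1))$.

Under $\gamma_k'$, the conditional mean of $x$ given $y$ is $\nabla\varphi_{k+1}(y)$. The conditional covariance is $\frac\varepsilon N\nabla^2\varphi_{k+1}(y)$, whose trace is at most $\varepsilon mL_0$. Together with (F1), this gives
$$\mathbb W_2\big(\nabla\varphi_{k+1}(Y_n),X_n\big)\le\sqrt{\varepsilon mL_0}+\frac C{\sqrt{\varepsilon(k+1)}}.\tag{12}$$
Choose $\varepsilon$ and then $k$, independently of $n$, so that $a\ge\beta_0-\eta$ and the right side of (12) is at most $\eta/2$.

*Step 3: a potential on all algebras.* Repeat the iteration (11) with $\Lambda^{[l]}$ in place of $\Lambda$, using the curvature bounds from Step 1. Let $\widetilde\varphi^{(n)}$ be its output after $k+1$ rounds on $H_n$, with GUE noise. Let $\varphi$ be its output for potentials, with semicircular noise. Both have curvature in $[a,b]$ by Lemma A.4. By Lemma A.1, $\nabla\widetilde\varphi^{(n)}\rightsquigarrow\nabla\varphi$, so $\varphi$ is regular.

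The exact transforms in (11) do not increase the oscillation of a difference. Lemma A.4 therefore gives
$$\operatorname{osc}(\widetilde\varphi^{(n)}-\varphi_{k+1})\le C(k,\varepsilon)/l.$$
This difference has a $b$-Lipschitz gradient. Hence its gradient has norm at most $\sqrt{2bC(k,\varepsilon)/l}$ everywhere. Choose $l$ to make this at most $\eta/2$. Now (12) and Lemma A.2 give (6). ∎

### A.5 Proof of Theorem 4.4

Let $X$ be a Gibbs tuple for a polynomial $V$ that is convex on $B_{R'}$, and put $R=\|X\|_\infty<R'$. The first lemma is a case of the stationarity results of Shlyakhtenko (2009). We include a proof.

**Lemma A.5.** *The tuple $X$ satisfies (5).*

*Proof.* Free Brownian motion is continuous in operator norm. Picard iteration therefore solves the equation in (F4) for small $t$, with $\|X_t\|_\infty\le\varrho:=R+1$. Define
$$a_k(t)=\max_p\,(2\varrho)^{-\deg p}\,\big|\tau(p(X_t))-\tau(p(X))\big|\le2,$$
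where $p$ ranges over monomials of degree at most $k$.

By (1), the right side of (F4) vanishes when evaluated at $X$, so we may subtract that value. If $\deg p=k$, the cyclic derivatives of $p$ contain $k$ monomials in total. The $\tau\otimes\tau$ term of each contributes at most
$$a_k(t)\sum_{i=0}^{k-2}\big((2\varrho)^i\varrho^{k-2-i}+\varrho^i(2\varrho)^{k-2-i}\big)\le4(2\varrho)^{k-2}a_k(t).$$
Its drift term contributes at most $C(2\varrho)^ka_{k+r}(t)$, where $r=\deg V$. Thus $a_k(t)\le Ck\int_0^ta_{k+r}(s)\,ds$. After $l$ iterations,
$$a_k(t)\le2\,\frac{(Ct)^l}{l!}\prod_{i<l}(k+ir).$$
This tends to $0$ as $l\to\infty$ whenever $Crt<1$. So $X_t$ has the law of $X$ for small $t$. Finally, $\|X_h-(X-h\nabla V(X)+\sqrt2S_h)\|=O(h^{3/2})$. ∎

The second lemma adapts the regularization of Lasry & Lions (1986).

**Lemma A.6.** *If a polynomial $V$ is convex on $B_{R'}$ and $R<R'$, there is a regular convex potential $\widetilde V$ with $\nabla\widetilde V=\nabla V$ on $B_R$.*

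*Proof.* Choose $K_0>0$ such that, on $B_{R'}$, the map $\nabla V$ is $K_0$-Lipschitz in $\|\cdot\|$ and $\|\nabla V\|_\infty\le K_0$. Put $\rho=(R'-R)/2$ and $s=\min(\rho,1/4)/K_0$. Define
$$\widetilde V(x)=\min_{y\in B_{R+\rho}}\max_{z\in B_\rho}\Big\{V(y+z)-\frac{\|z\|^2}{2s}+\frac{\|x-y\|^2}{2s}\Big\}.$$
The maximum over $z$ of the first two terms is a convex Lipschitz function of $y\in B_{R+\rho}$. So $\widetilde V$ is a Moreau envelope. It has curvature in $[0,1/s]$ and gradient $(x-y(x))/s$, where $y(x)$ is the minimizer.

The map $z\mapsto s\nabla V(\pi_{R+\rho}(x-z)+z)$ is a $1/2$-contraction of $B_\rho$. Let $z$ be its fixed point, and put $y=\pi_{R+\rho}(x-z)$. This pair satisfies the first-order conditions of the convex–concave problem above. It is therefore a saddle point, and $y=y(x)$. The construction commutes with embeddings.

The maps $\pi_{R+\rho}$ and $\nabla V\circ\pi_{R'}$ are Lipschitz and are uniform limits of polynomials on every ball. The fixed-point iterates converge uniformly, so $\widetilde V$ is regular by Lemma A.1. For $x\in B_R$, the fixed point is $z=s\nabla V(x)$, and $y=x-z$. Hence $\nabla\widetilde V(x)=\nabla V(x)$. ∎

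*Proof of Theorem 4.4.* Write $\tau(x)=(\tau(x_j))_j\in\mathbb R^m$ and $x^\circ=x-\tau(x)$. By Lemmas A.5 and A.6, $X$ is stationary for $\widetilde V$. Set
$$V_t(x)=\widetilde V(x)+\tfrac12\|x-\pi_Rx\|^2+\tfrac12|\tau(x)-\tau(X)|^2+\tfrac t2\|x\|^2.$$
This potential is regular, with curvature in $[t,1/s+3]$.

Couple $Y=X^{V_t}$ optimally with $X$ in an algebra $M$. Put
$$w=Y-X,\qquad e=Y-\pi_RY,\qquad v=w-e=\pi_RY-X.$$
Then $\|v\|_\infty\le2R$. Since $\pi_R$ is a metric projection and $X\in B_R$, we also have $\langle e,v\rangle\ge0$. Monotonicity of $\nabla\widetilde V$ gives
$$\langle\nabla V_t(Y)-\nabla\widetilde V(X),w\rangle\ge\|e\|^2+|\tau(w)|^2-t\|X\|\,\|w\|.\tag{13}$$

To control $v^\circ$, we use the commutators that appear in Voiculescu's free Poincaré inequality. For bounded $z\in H_M$, put $D(z)=\sum_ji[z_j,S_j]$. By freeness,
$$\tau\big(D(z)D(z')\big)=2\langle z^\circ,z'^\circ\rangle.$$
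Apply Lemma A.3 with $A=\theta D(v)$, where $\theta>0$. Traciality gives
$$\sqrt2\langle S,\delta w\rangle=\sqrt2\,\tau(AD(w))=2\sqrt2\,\theta\langle v^\circ,v^\circ+e\rangle\ge\sqrt2\,\theta\big(\|v^\circ\|^2-\|e\|^2\big).\tag{14}$$
Next, $\|A\|_{L^2}=\sqrt2\,\theta\|v^\circ\|$ and $\|A\|_{op}\le8mR\theta$. Both $\|\delta X\|$ and $\|\delta(\pi_RY)\|$ are at most $2\sqrt mR\|A\|_{L^2}$, while $\|\delta e\|\le2\|A\|_{op}\|e\|$. Hence
$$\tfrac12\langle\delta X,\delta Y\rangle\le C(m,R)\,\theta^2\big(\|v^\circ\|^2+\|e\|^2\big).\tag{15}$$

Insert (13)–(15) into (8), and fix $\theta$ small in terms of $m$ and $R$. We obtain
$$\theta\|v^\circ\|^2+\tfrac12\|e\|^2+|\tau(w)|^2\le t\|X\|\,\|w\|.$$
Since $\|w\|^2\le2\|v^\circ\|^2+2\|e\|^2+|\tau(w)|^2$, it follows that $\|w\|\le Ct$. ∎

### A.6 Proofs of Theorems 4.5 and 4.7

*Proof of Theorem 4.5.* Apply Theorem 4.4 to $X$ and $Y$, obtaining $V_t$ and $U_t$ with a common $K$. Theorem 4.3 gives a regular potential $\varphi_t$ with curvature in $[\frac12\sqrt{t/K},\sqrt{K/t}]$ and
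$$d\big(\nabla\varphi_t(X^{U_t}),X^{V_t}\big)\le t.$$
Use (4) with $Y'=X^{U_t}$. Both distances there are $O(t)$, so $\mathcal E(\varphi_t)\le Ct^{3/2}$. By (3), every coupling satisfies
$$\|Y-\nabla\overline{\varphi_t}(X)\|^2+\|X-\nabla\varphi_t(Y)\|^2\le C\big(t+\Delta/\sqrt t\big).\tag{16}$$

An optimal coupling exists. For any such coupling, (16) shows that $\nabla\overline{\varphi_t}(X)\to Y$ and $\nabla\varphi_t(Y)\to X$ as $t\to0$. By (2), the bounded tuple $Y$ lies in $H_{W^*(X)}$, hence in $W^*(X)^m$. Symmetrically, $X\in W^*(Y)^m$.

The limit $T(X)=\lim_{t\to0}\nabla\overline{\varphi_t}(X)$ is computed inside $W^*(X)$, without reference to the coupling. This proves uniqueness. Each $\overline{\varphi_t}$ is regular by Lemma A.1.

Finally, (16) with $\Delta=0$ gives $\|T(X)-\nabla\overline{\varphi_t}(X)\|^2\le Ct$. For an arbitrary coupling, it follows that $\|Y-T(X)\|^2\le C(t+\Delta/\sqrt t)$. If $0<\Delta\le1$, take $t=\Delta^{2/3}$ to get (7). If $\Delta>1$, use $\|Y-T(X)\|\le2\|Y\|$. ∎

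*Proof of Theorem 4.7.* Take potentials $\varphi_j$ from Theorem 4.3 with $\eta_j\to0$, normalized by $\varphi_j(0)=0$. Put $\beta_j=\beta_0-\eta_j$.

*Step 1: the exact potential.* By (4), $\mathcal E(\varphi_j)\le\eta_j^2/\beta_j$. By (3), every optimal coupling has $\nabla\overline{\varphi_j}(X)\to Y$ and $\nabla\varphi_j(Y)\to X$. Uniqueness follows as above.

The scalar tuples $\nabla\varphi_j(0)$ are bounded, because $\|\nabla\varphi_j(0)\|\le\|\nabla\varphi_j(Y)\|+L_0\|Y\|$. Along a free ultrafilter, let $\varphi^*$ be the pointwise limit of $\varphi_j$, and let $g$ be the pointwise weak limit of $\nabla\varphi_j$. Both are compatible with embeddings, and
$$\frac{\beta_0}2\|y'-y\|^2\le\varphi^*(y')-\varphi^*(y)-\langle g(y),y'-y\rangle\le\frac{L_0}2\|y'-y\|^2.$$
Thus $\varphi^*$ is a potential with gradient $g$ and curvature in $[\beta_0,L_0]$. It satisfies $\nabla\varphi^*(Y)=X$, that is, $Y=\nabla\overline{\varphi^*}(X)$.

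*Step 2: the matrix maps.* Apply the classical form of Theorem 4.1 to $\varphi_j$ on $H_n$. By (6),
$$\limsup_n\mathbb E\|T_n(X_n)-\nabla\overline{\varphi_j}(X_n)\|^2\le2\eta_j^2/\beta_j^2.$$
By Lemmas A.1 and A.2,
$$\mathbb E\|\nabla\overline{\varphi_j}(X_n)-p(X_n)\|^2\to\|\nabla\overline{\varphi_j}(X)-p(X)\|^2.$$
Letting $j\to\infty$ proves the second claim. The choice $p(x)=x$ gives convergence of the distances.

*Step 3: polynomials.* Suppose that $V$ is a $c_V$-strongly convex polynomial. The proofs of (9) and of subsequential convergence used no upper curvature bound, so both hold for $X_n\sim\mu_n^V$. Take $R$ from (9). Apply Lemma A.6 to $V-\frac{c_V}2\|\cdot\|^2$ and add the quadratic term back. This gives a regular potential $\widehat V$, with curvature in some $[c_V,K_V]$, such that $\nabla\widehat V=\nabla V$ on $B_R$. By (F1) and (9),
$$\mathbb W_2^2(\mu_n^V,\mu_n^{\widehat V})\le c_V^{-2}\,\mathbb E\|\nabla V(X_n)-\nabla\widehat V(X_n)\|^2\to0.$$
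By Lemma A.2, every subsequential limit of $X_n$ has the law of $X^{\widehat V}$. Hence $X_n\Rightarrow X^{\widehat V}$. Integration by parts gives
$$\mathbb E\,\mathrm{tr}\big(\mathscr D_jV(X_n)\,p(X_n)\big)=\mathbb E\,(\mathrm{tr}\otimes\mathrm{tr})\big(\partial_jp(X_n)\big),$$
so the limit satisfies (1).

The same construction applies to $U$. Since each $\nabla\varphi_j$ is Lipschitz, (6) transfers from the modified matrix models to the original ones. Steps 1 and 2 then apply unchanged. ∎
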